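# The gain from randomizing the junction tree of a decomposable graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas & Green (2009) showed how to replace a junction tree by a uniformly chosen equivalent, and suggested that this might speed up samplers for decomposable graphs. We determine how large the speed-up can be for the single-edge sampler of Green & Thomas (2013). Over positive targets on $n$ vertices for which one edge changes the probability by a factor of at most $W$, the largest ratio of relaxation times is $W^{n-2}e^{O(n\log n)}$.

The step also matters for uniform targets. If the clique size is bounded by a fixed $k\ge2$, every sampler that has the same stationary law and uses only their connect and disconnect moves needs exponential time from a worst-case start. For uniform forests, the single-edge sampler with randomization mixes in $O(n^4\log n)$ steps. Without it, starting in equilibrium, the sampler takes $\exp\{(\frac12+o(1))\log^2n/\log\log n\}$ steps just to delete each initial edge once. No other choice of probabilities for these moves improves the constant $\frac12$.

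## 1 Introduction

Bayesian estimation of a decomposable graphical model usually relies on a Markov chain that adds and deletes edges (Giudici & Green 1999). Thomas & Green (2009) proposed running such a chain on junction trees. They counted the junction trees of a graph, which supplies the necessary correction to the target, and gave an algorithm for choosing one of them uniformly. They remarked that this randomization step is not needed for irreducibility but might help mixing. Green & Thomas (2013) then specified the moves of the sampler, and reported an experiment in which graphs were poorly reconstructed when the step was left out. We know of no theorem that quantifies its effect, or that says whether better proposal probabilities could replace it.

Slow mixing is known for some related chains, such as edge updates on the decomposable graphs lying between two given graphs (Kijima, Kiyomi, Okamoto & Uno 2010) and edge reversals within a Markov equivalence class (Bernstein & Tetali 2017). The obstructions found here come from the junction tree used to represent the graph. They resemble those of kinetically constrained spin models, in which a simple equilibrium is explored slowly because a local change needs many simultaneous vacancies (Aldous & Diaconis 2002, Cancrini, Martinelli, Roberto & Toninelli 2008). We borrow that point of view, together with the standard bottleneck and path methods described by Levin & Peres (2017).

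After recalling the moves, we show that passing between equivalent junction trees requires a detour of exactly $n-2$ edges in the worst case. This determines the largest gain from randomization for targets with bounded edge ratios. We then turn to uniform targets with bounded cliques, where nodes of high degree become locked. Finally, for uniform forests, we prove polynomial mixing with randomization and find the superpolynomial time scale that governs the chain without it. Each new theorem is stated at the end of the argument that proves it.

## 2 Definitions and preliminary results

All graphs are decomposable and have the same $n\ge3$ labeled vertices. A *clique* is a maximal complete set, and there are at most $n$ of them. A *junction tree* is a tree on the cliques in which those containing any given vertex form a subtree. Following Thomas & Green (2009), graphs have vertices and edges, while junction trees have nodes and links.

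The *separator* of a link is the intersection of its ends, and a link is *empty* if its separator is. The junction trees are exactly the trees on the cliques that maximize the total size of the separators (Jensen 1988). We write $G(J)$ for the graph represented by $J$, and $\mu(G)\le n^n$ for the number of junction trees of $G$.

Suppose that $S$ is the separator of $m_S\ge1$ links and lies in $t_S$ cliques. Deleting these links splits the subtree on those cliques into parts of sizes $f_1,\dots,f_{m_S+1}$.

**Theorem 1** (Thomas & Green 2009) *With the product taken over distinct separators,*
$$\mu(G)=\prod_S t_S^{\,m_S-1}f_1\cdots f_{m_S+1}.\tag{1}$$
*In a uniform junction tree of $G$, the links for distinct separators are independent. At a node in a part of size $f$, the number of links with separator $S$ is the sum of independent $\mathrm{Binomial}(m_S-1,1/t_S)$ and $\mathrm{Bernoulli}(1/f)$ variables.*

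The two variables count the occurrences of the node in the two random lists of their Section 5.

**Definition 2** Let $CD$ be a link with separator $S$, and let $X\subseteq C\setminus S$ and $Y\subseteq D\setminus S$ be nonempty. A *connection* subdivides the link by the node $M=X\cup Y\cup S$. This node then absorbs each of $C,D$ that it contains, taking over its other links. The connection is an *insertion*, *extension* or *merger* according as zero, one or two nodes are absorbed. A *disconnection* is the reverse of a connection. Both are called *moves*, and they are *single-edge* moves if $|X|=|Y|=1$.

These are the moves of Green & Thomas (2013), who show that a connection gives a junction tree of the graph with $X$ completely joined to $Y$. Links other than $CD$ keep their separators, and nodes that are not absorbed keep their degrees.

**Definition 3** For a target distribution $\pi$ on graphs, put $\rho(J)=\pi(G(J))/\mu(G(J))$. A *plain sampler* is any Markov chain on the support of $\rho$ that has $\rho$ as a stationary distribution and at each step either holds or makes one move.

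A plain sampler may use multiple-edge moves and arbitrary proposals, and need not be reversible.

The single-edge sampler $P$ of Green & Thomas (2013) is the following Metropolis–Hastings chain, in which we give the two kinds of proposal equal probability. To connect, it chooses a link and then $x\in C\setminus S$ and $y\in D\setminus S$, all uniformly. To disconnect, it chooses a node and a pair $x,y$ in it uniformly, and holds if no such move exists. When a merger is undone, the $N$ links at the node whose separators avoid $x$ and $y$ are divided between the two new nodes by fair coins.

Set $N=0$ for insertions and extensions. Each single-edge move between $J$ and $J'$ then has *flow*
$$Q(J,J')=\rho(J)P(J,J')\ge n^{-3}2^{-N}\min\{\rho(J),\rho(J')\}.\tag{2}$$
If both graphs are forests, $n^{-3}$ can be replaced by $1/(8n)$.

Let $R$ replace $J$ by a uniform junction tree of $G(J)$. We compare
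$$P_0=\tfrac12(I+P)\qquad\text{and}\qquad P_1=\tfrac12(R+P).$$
Write $\mathcal E(g)=\sum Q(J,J')(g(J)-g(J'))^2$, summing over unordered pairs, and take norms and variances under $\rho$. The two chains have Dirichlet forms $\mathcal E_0(g)=\frac12\mathcal E(g)$ and $\mathcal E_1(g)=\frac12(\mathcal E(g)+\|g-Rg\|^2)$. Their relaxation times are $\tau_i=\sup_g\operatorname{Var}(g)/\mathcal E_i(g)$, so $\tau_0\ge\tau_1$.

We will use a standard decomposition. With $h=g-Rg$ we have $\operatorname{Var}(g)=\operatorname{Var}(Rg)+\|h\|^2$ and
$$\mathcal E(Rg)\le2\mathcal E(g)+2\mathcal E(h)\le2\mathcal E(g)+4\|h\|^2.$$
Since $Rg$ depends only on the graph, this gives the following.

**Theorem 4** *If $\operatorname{Var}(g)\le\kappa\,\mathcal E(g)$ for all functions $g$ of the graph alone, then $\tau_1\le8\kappa+2$.*

## 3 Rearranging links by connections and disconnections

We first ask how far a plain sampler must stray from $G$ in order to change its junction tree. If $BC$ and $CD$ are distinct links with $B\cap C\subseteq D$, a *slide* replaces $BC$ by $BD$. The total separator size does not decrease, so the result is a junction tree of $G$.

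Slides connect all junction trees of $G$. Indeed, any two spanning trees of maximum weight are connected by single exchanges through trees of maximum weight. Suppose that $BC$ is exchanged for $B'C'$, with $B'$ on the side of $B$. Every node on the old path from $B'$ to $C'$ contains $B'\cap C'$, and equality of weights gives $B'\cap C'=B\cap C$. The two ends of $BC$ can therefore be slid along this path in turn.

Next we carry out a slide from $J$ to $J'$ by single-edge moves. Put $S=C\cap D$, write $C\setminus S=\{x_1,\dots,x_r\}$, and choose $y\in D\setminus S$. Connect $x_1$ to $y$ on the link $CD$, creating $M_1=S\cup\{x_1,y\}$. For $i=2,\dots,r$, connect $x_i$ to $y$ on the link $CM_{i-1}$. This creates $M_i=M_{i-1}\cup\{x_i\}$, which absorbs $M_{i-1}$.

Call the resulting trees $J_1,\dots,J_r$. Let $J_i^*$ be $J_i$ with the link from $B$ attached to $M_i$ in place of $C$. This is a junction tree because $B\cap C\subseteq S\subseteq M_i$. Since $M_r$ absorbs $C$, we have $J_r^*=J_r$. The connection taking $J_{i-1}$ to $J_i$ also takes $J_{i-1}^*$ to $J_i^*$. Hence
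$$J,\ J_1,\ \dots,\ J_r=J_r^*,\ \dots,\ J_1^*$$
is a sequence of moves. The same construction starting from $J'$, with $(C,x_1)$ and $(D,y)$ interchanged, ends at the same tree $J_1^*$. Finally $r\le n-2$, because $C$ omits both $y$ and a vertex of $B\setminus C$, and the latter is not in $D$.

To see that $n-2$ cannot be reduced, let $G_0$ consist of a clique $A$ of size $n-2$ and two isolated vertices $u,v$. Let $J_0$ be its junction tree with $A$ in the middle. Write $\varphi(G)$ for the number of pairs, other than $uv$, on which $G$ and $G_0$ differ.

Say that a node *blocks* a junction tree if it contains neither $u$ nor $v$, and these vertices lie in different branches at the node. A tree is unblocked exactly when some node containing $u$ equals, or is adjacent to, some node containing $v$. Thus $J_0$ is blocked. The other two trees of $G_0$ are not, nor is any tree whose graph contains $uv$.

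Suppose that a connection with new node $M$ takes $J$ to $J'$, and exactly one of these trees is blocked. We claim that in $G(J')$

- each vertex of $A\cap M$ is adjacent to $u$ or $v$, and
- each vertex of $A\setminus M$ has a non-neighbor in $A\cap M$.

If $J$ is the unblocked tree, take equal or adjacent nodes $C\ni u$ and $D\ni v$. The only way to block the tree is an insertion on the link $CD$ with $u,v\notin M$. The first assertion then holds because $M\subseteq C\cup D$, and the second because $M\subseteq A$ is a clique.

If instead $J$ is blocked by $B$, the node that $B$ becomes still blocks unless it contains $u$ or $v$. So $M$ absorbs $B$ and contains $u$ or $v$, which gives the first assertion. Each vertex of $A\setminus M$ had a non-neighbor in the clique $B\subseteq A\cap M$, and all new edges lie within $M$. This gives the second.

The claim supplies a different pair counted by $\varphi$ for each vertex of $A$. We have proved the following.

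**Theorem 5** *(a) Any two junction trees of $G$ are joined by single-edge moves. Each graph visited can be taken to arise from $G$ by adding at most $n-2$ edges at one vertex, one at a time through decomposable graphs.*

*(b) Every sequence of moves from $J_0$ to another tree of $G_0$, or to a tree whose graph contains $uv$, visits a graph with $\varphi\ge n-2$. Multiple-edge moves are allowed here.*

## 4 The largest gain from randomization

Call $\pi$ *$W$-smooth* if it is positive on all decomposable graphs and $\pi(G')\le W\pi(G)$ whenever $G$ and $G'$ differ in one edge.

To bound the gain for such a target, fix a function $g$. For each $G$, use Theorem 5(a) to join the trees of $G$ at which $g$ is largest and smallest, and erase any loops. The path has at most $n2^nn^n$ steps. By (2), each has flow at least $n^{-3}(2n)^{-n}W^{-(n-2)}\pi(G)$. A given step is used for at most $n2^n$ graphs $G$. The Cauchy–Schwarz inequality now gives
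$$\|g-Rg\|^2\le n^58^nn^{2n}W^{n-2}\,\mathcal E(g),$$
so that $\tau_0/\tau_1\le W^{n-2}e^{O(n\log n)}$.

For the converse, let $W\ge n^2$ and take $\pi(G)\propto W^{-\varphi(G)}$. There are $b=(n-2)(n+1)/2$ pairs other than $uv$, so the normalizing constant is at most $2(1+1/W)^b\le2\sqrt e$. Hence $\pi(G_0)=\pi(G_0+uv)\ge0.3$ and $\rho(J_0)\ge0.1$. The set $H$ of trees with $\varphi\ge n-2$ satisfies
$$\frac{\rho(H)}{\rho(J_0)}\le6\binom b{n-2}W^{-(n-2)}(1+1/W)^b\le10\left(\frac{2n}W\right)^{n-2}.\tag{3}$$
By stationarity, (3) bounds the probability that a plain sampler started at $J_0$ is in $H$ at any given time. Every move between a blocked and an unblocked tree has an end in $H$. Taking $g$ to be the indicator of the blocked trees therefore gives $\tau_0\ge0.03\,(W/2n)^{n-2}$.

It remains to bound $\tau_1$ for this target independently of $W$. We need two known facts. Nested decomposable graphs are joined by an increasing sequence of decomposable graphs, one edge at a time (Lauritzen 1996, Lemma 2.21). Also, if $G$ and $G+xy$ are decomposable, then $x$ and $y$ lie in adjacent nodes of some junction tree of $G$ (Giudici & Green 1999).

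Suppose that $\varphi(G)>0$. The graph $G\cap(G_0+uv)$ is decomposable, being a disjoint union of induced subgraphs of $G$. If it differs from $G$, we can delete an edge of $G$ and lower $\varphi$. Otherwise $G$ is a proper subgraph of the decomposable graph $G\cup G_0$, and we can add an edge and lower $\varphi$. Call the result the parent $G^\circ$ of $G$, and let $G_0$ be the parent of $G_0+uv$.

By the second fact and (2), the flow between $G$ and $G^\circ$ is at least $n^{-3}(2n)^{-n}\pi(G)$. A graph has at most $n^2/2$ children, so any $G\ne G_0$ and its descendants have total probability at most $2\pi(G)$. The paths to $G_0$ have length at most $n^2$. For a function of the graph it follows that
$$\operatorname{Var}(g)\le2n^2\sum_{G\ne G_0}\pi(G)\,(g(G)-g(G^\circ))^2\le2n^5(2n)^n\,\mathcal E(g).$$
Theorem 4 gives $\tau_1\le e^{O(n\log n)}$. When $W<n^2$ we have $W^{n-2}=e^{O(n\log n)}$, and the bound $\tau_0/\tau_1\ge1$ is enough. Thus we have the following result.

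**Theorem 6** *Uniformly in $W\ge1$,*
$$\log\sup_{\pi\ W\text{-smooth}}\frac{\tau_0}{\tau_1}=(n-2)\log W+O(n\log n).$$
*Moreover, for $W\ge n^2$ and $\pi\propto W^{-\varphi}$, the edge $uv$ has probability at least $0.3$ and $\rho(J_0)\ge0.1$. Yet every plain sampler started at $J_0$ creates $uv$ within $t$ steps with probability at most $10t(2n/W)^{n-2}$.*

For example, with $n=20$ and $W=400$, no plain sampler started at $J_0$ finds $uv$ in $10^{15}$ steps with probability above $0.01$. The chain $P_1$ finds it in two steps with probability at least $1/24$, by randomizing and then connecting.

## 5 Graphs with cliques of bounded size

The target just used was designed to be difficult. We now show that a bound on the clique size creates obstructions even for the uniform target.

Consider a move from $J$ to $J'$, where all nodes of both have at most $k$ vertices. Let $C$ be a node of $J$ with $k$ vertices and degree $d\ge3$. It cannot be absorbed, so it survives with the same degree unless the move undoes a connection with $M=C$. That connection is not an insertion, since $d\ge3$. All links at $C$, except one in the case of an extension, are therefore inherited from absorbed nodes. These nodes have at most $k-1$ vertices, and a separator is a proper subset of each end of its link. This proves the following.

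**Theorem 7** *Among junction trees with nodes of size at most $k$, a node of size $k$ and degree $d\ge3$ keeps its degree for as long as it exists. A move can remove it only if at least $d-1$ of its links have separators of size at most $k-2$. When $k=2$, the tree just before or just after that move has a node of degree $d$ whose links are all empty.*

Fix $k\ge2$, and let $\pi$ be uniform on the graphs with cliques of size at most $k$. Fix a set $C$ of $k$ vertices, put $m=n-k$, and let $\mathcal B$ be the set of trees in which $C$ is a node of degree $m$. Each branch at $C$ has its own vertex outside $C$, and hence exactly one such vertex. So these trees are the stars with leaves $S_w\cup\{w\}$, where $w\notin C$ and $S_w\subsetneq C$.

Let $p_S$ be the fraction of leaves with $S_w=S$, and put $\sigma_S=\sum_{S'\supseteq S}p_{S'}$. In (1) we have $m_S=mp_S$ and $t_S=1+m\sigma_S$, and the factor for $S$ is $t_S^{m_S-1}(t_S-m_S)$. There are $m!/\prod m_S!$ trees of type $p$. By Stirling's formula, their total probability is, apart from a factor independent of $p$,
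$$\exp\{m\Phi(p)+O(\log m)\},\qquad\Phi(p)=-\sum_Sp_S\log p_S-\sum_Sp_S\log\sigma_S.$$
The function $\Phi$ is continuous on the simplex because $p_S\le\sigma_S\le1$.

Fix $S_0\subset C$ of size $k-1$. If $p_{S_0}=0$, multiply $p$ by $1-\varepsilon$ and put mass $\varepsilon$ on $S_0$. The entropy term of $\Phi$ gains $\varepsilon\log(1/\varepsilon)-O(\varepsilon)$, while the other term loses at most $O(\varepsilon)$. So no maximizer has $p_{S_0}=0$, and the maximum on this face is strictly below the overall maximum.

By Theorem 7, a sampler can leave $\mathcal B$ only from a tree with $p_{S_0}\le1/m$. There are polynomially many types, so for large $n$ these trees have probability at most $e^{-2\gamma n}\rho(\mathcal B)$, for some $\gamma>0$. A plain sampler started from $\rho$ conditioned on $\mathcal B$ therefore leaves within $e^{\gamma n}$ steps with probability $o(1)$. But $\mathcal B$ represents at most $2^{kn}$ graphs, whereas the support of $\pi$ includes all $n^{n-2}$ trees. We obtain the following.

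**Theorem 8** *Fix $k\ge2$, and let $\pi$ be uniform on the decomposable graphs with cliques of size at most $k$. There are $\gamma>0$ and starting distributions such that, for every plain sampler, the law of the graph remains at total variation distance $1-o(1)$ from $\pi$ for $e^{\gamma n}$ steps.*

## 6 Sampling forests with randomization

From now on $k=2$, so $\pi$ is uniform on forests. The cliques of a forest $F$ are its edges and isolated vertices. Let it have $c\ge n/2$ cliques, vertex degrees $d_x$, and $q$ components containing $f_1,\dots,f_q$ cliques. Then (1) becomes
$$\mu(F)=c^{\,q-2}f_1\cdots f_q\prod_{d_x\ge2}d_x^{\,d_x-2}.\tag{4}$$

A forest with $j$ components has $n-j$ edges, and one with $j+1$ components can be given another edge in at least $j(n-j)$ ways. This double count, used by McDiarmid, Steger & Welsh (2005), gives
$$\pi(q=j+1)\le1/j!.\tag{5}$$
Given their vertex sets, the components are independent uniform labeled trees.

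We first bound the variance of a function $g$ on forests. Let $\bar g$ be its mean over spanning trees. Summing over forests with $j$ components, put
$$\alpha_j=\sum_F(g(F)-\bar g)^2,\qquad\beta_j=\sum_F\sum_{xy\in F}(g(F)-g(F-xy))^2.$$
The walk on spanning trees that deletes a uniform edge and then adds a uniform reconnecting edge has spectral gap at least $1/(n-1)$ (Anari, Liu, Oveis Gharan & Vinzant 2019, Theorem 1.1). Its Dirichlet form is the expected conditional variance of $g$ given the intermediate forest. Hence $\alpha_1\le\beta_1$.

The double count above also gives
$$j(n-j)\alpha_{j+1}\le2(n-j)\alpha_j+2\beta_j.$$
So $\alpha_{j+1}\le(2/j)(\alpha_j+\beta_j)$, and iterating yields $\sum\alpha_j=O(\sum\beta_j)$.

Next we bound the flow between forests $F$ and $F'=F+xy$. Adding the edge lowers $c$ by at most one and does not lower the last product in (4). It replaces two of the $f_i$ by a number at least as large as each. Since $F'$ has at least $q-1$ cliques, it follows that $\mu(F)\le en^2\mu(F')$.

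By Theorem 1, a fraction at least $1/(2e^3)$ of the junction trees of $F'$ have the following properties at the node $xy$. It has at most one link with separator $\{x\}$ and at most one with separator $\{y\}$. It has no empty link, unless it is a whole component, in which case it has one. In each such tree, $xy$ can be deleted by a move with $N\le1$.

By (2), the total flow between $F$ and $F'$ is therefore $\Omega(\pi(F)/n^3)$. So Theorem 4 applies with $\kappa=O(n^3)$. The eigenvalues of $P_1$ are at least $-\frac12$ and $\min\rho\ge n^{-O(n)}$, so the usual spectral bound on the mixing time gives the following.

**Theorem 9** *For uniform forests, $\tau_1=O(n^3)$, and $P_1$ mixes in $O(n^4\log n)$ steps from every start.*

## 7 Sampling forests without randomization

Theorem 8 uses an unlikely starting state. For forests, typical states are locked too. Let $d=d(n)\ge3$ satisfy $d^{2d}=o(n)$. We first show that a tree drawn from $\rho$ has many nodes of degree at least $d$.

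Condition on the vertex sets of the components. By (5), with probability $1-o(1)$ the components of size at least $\sqrt n$ cover at least $n/2$ vertices. A vertex has degree $d+1$ when it occurs $d$ times in the Prüfer code of its component. For large $n$ and a component of size $s\ge\sqrt n$, the expected number of such vertices is
$$s\binom{s-2}d s^{-d}(1-1/s)^{s-2-d}\ge\frac s{3\,d!}.$$
The total count thus has mean at least $n/(6d^d)$, which is much larger than $\sqrt n$. Changing one letter of a code changes the count by at most two, so the Efron–Stein inequality bounds its variance by $2n$. The count is therefore at least $n/(12d^d)$ with probability $1-o(1)$.

Given the forest, the $d+1$ nodes containing such a vertex are linked as a star with probability $(d+1)^{2-d}\ge d^{-d}$, independently for different vertices. A node is the center of at most two of these stars. So, with probability $1-o(1)$, at least $n/(48d^{2d})$ edges are nodes of degree at least $d$.

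By Theorem 7, none of these edges can be deleted until the chain visits a tree having a node of degree at least $d$ with only empty links. Such a node is a whole component of the forest. By Theorem 1 its degree is distributed as $1+\mathrm{Binomial}(q-2,1/c)$. Using (5), the probability of these trees under $\rho$ is at most
$$\mathrm E[q2^q]\,(2/n)^{d-1}=O\big((2/n)^{d-1}\big).$$
A union bound over time proves the following.

**Theorem 10** *Start any plain sampler for uniform forests from $\rho$. Let $d\ge3$, $d^{2d}=o(n)$ and $t=o((n/2)^{d-1})$. With probability $1-o(1)$, at least $n/(48d^{2d})$ edges are present throughout the first $t$ steps.*

Each edge has probability less than $2/n$ under $\pi$. Nevertheless, a run whose length is any fixed power of $n$ will estimate this probability to be exactly 1 for $\Omega(n)$ edges.

## 8 The time needed to renew a forest

Let $T$ be the first time by which each initial edge has been deleted at least once. Write $\ell=\log n$ and $\Lambda=\ell^2/\log\ell$. Taking $d=\lfloor\ell/(2\log\ell)\rfloor$ in Theorem 10 gives $\log T\ge(\frac12-o(1))\Lambda$ with probability $1-o(1)$. We now show that $P_0$ attains this bound.

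### Typical trees

Call an edge *loose* if both ends have degree two. Let $Z(r)$ be the set of vertices reached from $r$ by a path on which no edge, except possibly the last, is loose.

For a connected vertex set $Z$ and $z\in Z$, let $b_z$ be the size of the component of $z$ once the edges within $Z$ are deleted. Put
$$\Psi(Z)=\prod_{z\in Z}(1+b_z)\ge2^{|Z|}.$$
Enlarging $Z$ splits these components and so increases $\Psi$. Also, if a union of connected sets is connected, its value of $\Psi$ is at most the product of theirs.

Fix $\varepsilon>0$ and put $\Delta=\lceil(\frac12+\varepsilon)\ell/\log\ell\rceil$. Call a junction tree *typical* if

1. $q\le\log\ell$ and every vertex has degree at most $\ell$;
2. every node has degree less than $\Delta$; and
3. $\log\Psi(Z(r))\le\ell^{5/4}$ for every vertex $r$.

Condition 1 holds with probability $1-o(1)$, by (5) and the Prüfer code.

If condition 1 holds and condition 2 fails, some node $xy$ has at least $a$ links with separator $\{x\}$ and at least $b$ with separator $\{y\}$, where $a+b=h=\Delta-\lceil\log\ell\rceil$. A uniform tree on $s$ vertices contains a given subtree of $j$ edges with probability $(j+1)/s^j$ (Moon 1970). So the expected number of ordered edges whose ends have at least $a$ and $b$ further neighbors is at most $n(h+2)/(a!\,b!)$.

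By Theorem 1, each such edge has the required links with probability at most $h^2/(a!\,b!)$. Summing over $a$ bounds the probability of failure by
$$n(h+2)h^24^h/(h!)^2=n^{-2\varepsilon+o(1)}.$$

For condition 3, recall that a uniform tree on $s$ vertices, rooted at $r$, has the shape of a Poisson(1) Galton–Watson tree conditioned to have size $s$. The conditioning event has probability $\Omega(n^{-3/2})$.

Explore the unconditioned tree, starting with the children of $r$ active. In each round, take an active vertex $w$ and reveal its children. If it has exactly one child $w'$, reveal the children of $w'$ too. If $w'$ also has exactly one child, then $ww'$ is loose and nothing is activated. In all other cases, activate the set of children last revealed. The root and the vertices $w,w'$ form a connected set $Z'\supseteq Z(r)$.

The rounds are independent and identically distributed. The number of vertices activated in a round has mean $1-e^{-2}<1$ and an exponential moment, so the number of rounds has an exponential tail. A round contributes at most $\log4+\log(1+\xi)$ to $\log\Psi(Z')$, where $\xi$ is the size of the subtree it abandons, if any. Since $\Pr(\xi>x)=O(x^{-1/2})$, this contribution also has an exponential moment.

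Chernoff's bound now gives $\Pr(\log\Psi(Z')>x)=e^{-\Omega(x)}$. Condition 3 therefore fails with probability $O(n^{5/2})e^{-\Omega(\ell^{5/4})}$, and we have the following.

**Theorem 11** *For uniform forests and fixed $\varepsilon>0$, a tree drawn from $\rho$ is typical with probability $1-o(1)$.*

### Deleting a given edge

Let $J$ be a typical tree of $F$, rooted at an edge $C_0$ that we wish to delete. A *source* is a node other than $C_0$ that is a loose edge and has no empty link. It has exactly two links. Let $U$ consist of the nodes reached from $C_0$ along nonempty links, stopping at and including sources. These are the edges of a subtree of $F$, with vertex set $Z$ say.

Sources are pendant edges of this subtree. So on a path in it leading away from $C_0$, every loose edge but the last carries an empty link. Hence $Z$ is covered by the sets $Z(r)$, where $r$ ranges over the ends of $C_0$ and of the edges in $U$ that carry empty links. There are at most $4q$ such vertices. With $L=\ell^{3/2}$ and $n$ large, it follows that
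$$|Z|\le L\qquad\text{and}\qquad\Psi(Z)\le e^L.$$

The following procedure *clears* a node $C\ne C_0$ of $U$. It replaces the link to the parent of $C$ by an empty link, and its net effect is to add one component.

1. If $C$ is a source, delete it by undoing an insertion, and stop.
2. Otherwise clear its children in $U$, in decreasing order of their numbers of descendants in $U$.
3. The link to the parent is now the only nonempty link at $C$. Delete $C$ by undoing an extension, leaving an isolated vertex in its place.
4. On each of the links to children that step 2 left empty, connect two vertices of $Z$.

Step 4 is possible because each end of such a link is either a new node within $Z$ or the child of a source, which shares a vertex with that source. A single-edge connection on an empty link always gives a forest. No node outside $U$ is altered, since the child of a source has two vertices and cannot be absorbed.

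To delete $C_0$, apply step 2 to it and then undo a merger. The whole path has at most $2L$ moves and adds at most $L$ edges.

The order in step 2 comes from the classical strategy for evaluating a tree with few registers (compare Sethi & Ullman 1970). We claim that, while a subtree of $U$ with $s$ nodes is processed, the number of extra components never exceeds
$$\omega(s)=\min\{s,\ \Delta-1+s/\Delta\}.$$
If its root has $j$ children in $U$, deleting the root brings this number to $j+1\le\min\{s,\Delta\}\le\omega(s)$. While the $i$th child is being cleared, the number is at most $i-1+\omega(s/i)$ by induction. This is at most $i-1+s/i\le s$. It is also at most $\Delta-1+s/\Delta$. For $s/i\le\Delta$ that follows from $(\Delta-i)(\Delta-s/i)\ge0$, and otherwise from $(i-1)(s/(i\Delta)-1)\ge0$. The claim follows.

Every forest $F'$ on the path thus has at most $q+\Delta+L/\Delta$ components. The product of their sizes is at most $n^q\Psi(Z)$. Each added edge multiplies the last product in (4) by at most $(e(\ell+L))^2$. Therefore
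$$\mu(F')/\mu(F)\le n^{2q+\Delta+L/\Delta}\,\ell^{O(L)}=\exp\{(\tfrac12+\varepsilon+o(1))\Lambda\}.$$
In a forest, $N$ counts empty links, so here $N=O(\ell)$. By (2), each step of the path has flow at least
$$\rho(J)\exp\{-(\tfrac12+\varepsilon+o(1))\Lambda\}.\tag{6}$$

### From paths to deletion times

Fix the pair $C_0$. We bound the number of typical trees $J$ whose paths take a step from a given tree $J'$.

The tree $J'$ arises from $J$ by replacing $U$ with a subtree $U'\ni C_0$ of at most $L$ nodes, and reattaching the at most $2L$ links that left $U$. Its degrees are at most $2(\ell+L)+O(\ell)\le\ell^2$, so there are $\ell^{O(L)}$ choices for $U'$. Every vertex of $Z$ lies in a node of $U'$ or a neighboring node, which leaves $\ell^{O(1)}$ candidates. There are then $\ell^{O(L)}$ choices for the nodes of $U$, the links among them, and the attachments of the outside links. So $J'$ is used by $\ell^{O(L)}=e^{o(\Lambda)}$ paths.

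Let $g(J)$ be the probability that $P_0$, started at $J$, has the edge $C_0$ at all times $0,\dots,t$. This function vanishes at the end of each path. The count above, (6) and the Cauchy–Schwarz inequality give
$$\sum_{J\text{ typical}}\rho(J)g(J)^2\le K\,\mathcal E_0(g),\qquad K=\exp\{(\tfrac12+\varepsilon+o(1))\Lambda\}.$$
The restriction $\tilde P$ of $P_0$ to trees containing $C_0$ is self-adjoint with spectrum in $[0,1]$, and $g=\tilde P^t1$ there. Hence
$$\mathcal E_0(g)=\langle1,\tilde P^{2t}(I-\tilde P)1\rangle\le\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le1/t.$$

In equilibrium, the probability that the initial tree is typical and $C_0$ survives $t$ steps is therefore at most $(K/t)^{1/2}$. Take $t=\lceil n^6K\rceil$, sum over all pairs $C_0$, and apply Theorem 11. Since $\varepsilon$ was arbitrary, we reach our final result.

**Theorem 12** *For uniform forests and $P_0$ started from $\rho$,*
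$$\frac{\log T}{(\log n)^2/\log\log n}\longrightarrow\frac12\quad\text{in probability}.$$
*For every plain sampler started from $\rho$, this ratio is at least $\frac12-o(1)$ with probability $1-o(1)$.*

## 9 Consequences for MCMC samplers

The lower bounds for plain samplers use only the stationary law and the set of moves. In these examples, therefore, tuning the proposals, adding multiple-edge moves and abandoning reversibility cannot replace randomization. For uniform forests a long burn-in does not help either, since Theorems 10 and 12 concern a chain already in equilibrium.

These bounds do not apply to samplers that rearrange links in other ways, such as that of Giudici & Green (1999). We have not determined the factor $e^{O(n\log n)}$ in Theorem 6, which is significant when $W$ is polynomial in $n$. For a clique bound $k\ge3$ we have proved only the worst-case lower bound of Theorem 8. The polynomial bound with randomization and the sharp equilibrium time scale are established here for forests.
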